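\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lb}{\overline{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Asymptotic Deterministic Capacity of $K$-Node Relay Networks with Equal Gains and Random Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ nodes that exchange private messages at rates $R_{ij}$ through one relay in the linear deterministic model. For all channel gains, and for all codes including nonlinear and adaptive ones, we prove that the relay needs at least
\[
\frac12\sum_{i\ne j}R_{ij}+\frac16\sum_{i<j}|R_{ij}-R_{ji}|
+\frac1{4\sqrt3}\sum_i\Big|\sum_j(R_{ij}-R_{ji})\Big|
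\]
signal levels. For equal gains and independent rates drawn from a fixed bounded nonconstant distribution, the three terms have orders $K^2$, $K^2$ and $K^{3/2}$, and with high probability the bound is achievable to within $o(K^{3/2})$. It is exact for all nearby rates at which each node sends as much as it receives. For such random traffic, the one-sided genie bound, conjectured to give the capacity for every $K$, is loose by a constant factor. Detour schemes attain the leading order but miss the coefficient of the last term, which we attain with products of Reed--Solomon codes. The results carry over to the degrees of freedom of the full-rank Gaussian MIMO Y-channel when the relay has no more antennas than each user.
\end{abstract}

\section{Introduction}
The linear deterministic model of Avestimehr, Diggavi and Tse \cite{ADT} describes a wireless link by the number of signal levels that arrive above the noise. It has led to exact capacity regions for several networks in which all traffic passes through one relay, including the multi-pair bidirectional network \cite{AKSH} and the three-user Y-channel \cite{CS11}. Mokhtar \emph{et al.} \cite{MMNE} introduced two tools for such networks. The \emph{one-sided genie} gives a converse by disclosing the messages of the nodes in a fixed order. A \emph{detour} sends a bit through a third node, so that it can share levels with bits moving in the opposite direction. Zewail, Mohasseb, Nafie and El Gamal \cite{ZMNE} used these tools to find the capacity region for four nodes. They conjectured that for every $K$ the one-sided genie bound is achievable, and that detours around three-node cycles suffice to achieve it. Chaaban and Sezgin \cite[Theorem 1]{CS15} later stated that the corresponding genie bound is the degrees-of-freedom (DoF) region of the $K$-user MIMO Y-channel whenever the relay has no more antennas than each user. With equal gains, the downlink alone is an index coding problem, for which cyclic codes \cite{NTZ} are optimal with at most four users \cite{YN}.

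For large $K$ the two tools give different answers. Suppose that every pair of nodes has one unit of traffic in a random direction. The genie bound counts the traffic in an acyclic subgraph, which is only about one half of the total \cite{EM}. A cycle saves one level and uses at least three messages, so detours need at least two thirds of the total. The question is where the capacity lies between these two values. The optimality of routing cannot be assumed, since coding is now known to beat routing even in undirected wired networks \cite{ZLL}.

This paper answers the question for equal gains and bounded i.i.d.\ traffic, including the first correction term as $K\to\infty$. Detours are optimal to leading order. The correction comes from the difference between what a node sends and what it receives. One unit of this imbalance costs at least $1/3$ of a level with detours, whereas we show that its true asymptotic cost is $1/(2\sqrt3)$. Both parts of the conjecture in \cite{ZMNE} therefore fail with high probability, and \cite[Theorem 1]{CS15} fails for all large $K$.

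Our converse holds for all traffic and all gains. It uses a genie whose side information is chosen step by step according to the code. The closest earlier converse that we know is due to Liu, Li and Li \cite{LLL}. They show that a causal protocol on an undirected wired network spends at least two transmissions per bit on sessions with nonadjacent endpoints. That is a wired counterpart of the value two thirds above, and of our preliminary Lemma~\ref{lem:peel}. It does not supply the imbalance term.

Section II gives the model and the results. Section III presents the coding schemes, and Section IV proves the upper bound on the capacity region. Section V contains examples and Section VI concludes. The longer achievability proofs and the proofs of the corollaries are in the Appendix.

\section{Main Result}
There are $K$ full-duplex nodes with reciprocal gains $n_1\ge\dots\ge n_K$ and no direct links. In each channel use, node $i$ sends a vector in $\mathbb F_2^{n_i}$. The relay receives the sum of these vectors, each padded with zeros to length $n_1$. The relay sends a vector in $\mathbb F_2^{n_1}$, and node $i$ receives its first $n_i$ coordinates.

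Node $i$ has a message $W_{ij}$ of rate $R_{ij}$ for each $j\ne i$. The messages are independent and uniform. Every transmission may be any function of the sender's messages and past receptions. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing error probability.

We call $R=(R_{ij})$, with zero diagonal, a \emph{traffic matrix}. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, $R(S,T)$ for the total rate from a set $S$ to a set $T$, and $R_S$ for the restriction of $R$ to $S\times S$. The imbalance of node $i$ and the total imbalance are
\[
b_i(R)=\sum_j(R_{ij}-R_{ji}),\qquad D(R)=\frac12\sum_i|b_i(R)|.
\]
The traffic is \emph{balanced} if $D(R)=0$. Put
\[
L_0(R)=\frac12\|R\|_1+\frac16\sum_{i<j}|R_{ij}-R_{ji}|,\qquad
L(R)=L_0(R)+cD(R),\qquad c=\frac1{2\sqrt3}.
\]
Thus $L_0$ charges $2/3$ for the larger rate of each pair and $1/3$ for the smaller one.

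\begin{thm}\label{thm:conv}
For every $K$, all gains, every $R\in\mathcal C$ and every nonempty set $S$ of nodes,
\[
L(R_S)+\max\{R(S,S^c),R(S^c,S)\}\le\max_{i\in S}n_i .
\]
In particular, $L(R)\le n_1$.
\end{thm}

When all gains equal $n$, define the \emph{load}
\[
\Lambda(R)=\inf\{\lambda>0:(n/\lambda)R\in\mathcal C\}.
\]
Then $R\in\mathcal C$ if and only if $\Lambda(R)\le n$, and Theorem~\ref{thm:conv} gives $\Lambda\ge L$.

By \emph{random traffic} we mean that the $R_{ij}$, $i\neq j$, are i.i.d.\ with a bounded, nonnegative, nonconstant distribution that does not depend on $K$. ``With high probability'' means with probability tending to one as $K\to\infty$.

\begin{thm}\label{thm:main}
Let the gains be equal and let $R$ be random traffic. There are $\varepsilon>0$ and constants $C_\eta$, $\eta>0$, determined by the distribution, such that the following holds with high probability. Every traffic matrix $R'$ with
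\begin{equation}\label{eq:near}
\|R'-R\|_\infty\le\varepsilon
\qquad\text{and}\qquad
\max_i b_i(R')^2\le\varepsilon D(R')
\end{equation}
satisfies, for every $\eta>0$,
\begin{equation}\label{eq:main}
L(R')\le\Lambda(R')\le L(R')+\eta D(R')+C_\eta\sqrt{KD(R')}.
\end{equation}
In particular, a balanced $R'$ with $\|R'-R\|_\infty\le\varepsilon$ belongs to $\mathcal C$ if and only if $L_0(R')\le n$.
\end{thm}

The second condition in \eqref{eq:near} keeps a large imbalance from being concentrated on a few nodes. With high probability it holds for $R$ itself. It also allows imbalance of order $K^2$: one may add $\varepsilon/2$ to every rate from one half of the nodes to the other half.

\begin{cor}\label{cor:random}
Let the gains be equal and let $R$ be random traffic. Let its entries have mean $\mu$ and variance $\sigma^2$, and put $\nu=\Ex|R_{12}-R_{21}|>0$. With high probability,
\begin{equation}\label{eq:asym}
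\Lambda(R)=\Big(\frac\mu2+\frac\nu{12}\Big)K^2
+\Big(\frac{\sigma}{2\sqrt{3\pi}}+o(1)\Big)K^{3/2}.
\end{equation}
Moreover, with high probability:
\begin{enumerate}
\item The one-sided genie bound on the load, $\max_\pi\sum_{i<j}R_{\pi(i)\pi(j)}$ over all permutations $\pi$, equals $(\mu/2+o(1))K^2$.
\item Pairwise exchanges and detours attain the first term of \eqref{eq:asym}. They need a coefficient of at least $\sigma/(3\sqrt\pi)-o(1)$ in the second term, and so do cyclic codes.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:gauss}
Consider the Gaussian MIMO Y-channel of \cite{CS15}, with $N$ antennas at the relay, at least $N$ antennas per user, and fixed full-rank channel matrices. Define $\Lambda$ with the DoF region in place of $\mathcal C$ and $N$ in place of $n$. Then $\Lambda\ge L$ for all traffic, and Theorem~\ref{thm:main} and Corollary~\ref{cor:random} remain true.
\end{cor}

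Both directions of the proof use the number $\theta=(3-\sqrt3)/6=0.2113\ldots$, which satisfies
\begin{equation}\label{eq:theta}
\theta(1-\theta)=\tfrac16,\qquad 1-2\theta=2c,\qquad
\theta^2=\tfrac13-c,\qquad(1-\theta)^2=\tfrac13+c.
\end{equation}

\section{Achievability}
We use four basic codes. Each specifies linear combinations of message symbols from which every node can decode with the help of its own messages. The \emph{cost} of a code is the number of combinations.

\subsection{Pairwise Exchanges and Detours}
A single symbol can be sent at cost one. Two opposite symbols can be sent at cost one as $W_{ij}+W_{ji}$. Together these form the Simple Ordering Scheme (SOS) of \cite{ZMNE}, whose cost is $\sum_{i<j}\max(R_{ij},R_{ji})$.

Three symbols on a directed triangle $i\to j\to l\to i$ can be sent at cost two as $W_{ij}+W_{li}$ and $W_{jl}+W_{li}$. These are the combinations obtained by detouring $W_{li}$ through $j$. The next lemma limits what such schemes can do with unbalanced traffic.

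\begin{lemm}\label{lem:detour}
Any rerouting of $R$ along paths, followed by the SOS, costs at least $L_0(R)+D(R)/3$. The same holds for any mixture of single symbols and cyclic codes, where a cycle of $m$ symbols costs $m-1$.
\end{lemm}
\begin{proof}
In each pair put $x^0_{ij}=2/3$ in the direction of the larger rate and $1/3$ in the other, breaking ties arbitrarily. Let $\phi_i=1$ if $b_i>0$ and $\phi_i=0$ otherwise. Put $x_{ij}=x^0_{ij}+(\phi_i-\phi_j)/3$. Then
\[
x_{ij}\ge0,\qquad x_{ij}+x_{ji}=1,\qquad x_{il}\le x_{ij}+x_{jl},
\qquad\sum_{i\ne j}x_{ij}R_{ij}=L_0(R)+D(R)/3.
\]
Rerouting cannot decrease the last sum, and the SOS costs at least that sum. For cyclic codes, the triangle inequality shows that $x$ sums to at least one on the reverse of any cycle. Hence it sums to at most $m-1$ on a cycle of length $m$.
\end{proof}

\subsection{The Product Scheme}
Fix integers $0<r<k/2$ and a field with at least $k$ elements. Take nodes $u_1,\dots,u_k$ and $v_1,\dots,v_k$. The two lists are disjoint, but a node may be repeated within a list. Form a $k\times k$ array of message symbols. The symbol in cell $(i,j)$ goes from $v_j$ to $u_i$ if $(i-j)\bmod k\in\{0,\dots,r-1\}$, and from $u_i$ to $v_j$ otherwise. Node $u_i$ knows $k-r$ symbols of row $i$ and wants the others. Node $v_j$ knows $r$ symbols of column $j$ and wants the others.

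Consider the product code whose rows lie in a $[k,k-r]$ Reed--Solomon code and whose columns lie in a $[k,r]$ Reed--Solomon code. It has dimension $r(k-r)$. We send the syndrome of the message array with respect to this code.

The syndrome determines each row modulo the row code. A row codeword that vanishes in $k-r$ positions is zero, so $u_i$ recovers its row. In the same way, $v_j$ recovers its column. The case $r=1$ is an interlinked-cycle code \cite{TOJ}.

With $\vartheta=r/k$, the cost per message symbol is $1-\vartheta(1-\vartheta)$. By \eqref{eq:theta},
\begin{equation}\label{eq:square}
1-\vartheta(1-\vartheta)=\tfrac23+c(1-2\vartheta)+(\vartheta-\theta)^2.
\end{equation}
The imbalance per symbol is $1-2\vartheta$. Hence the cost per symbol approaches the bound of Theorem~\ref{thm:conv} as $\vartheta\to\theta$.

\subsection{Combining the Schemes}
Let $\Lb(R)$ be the infimum of the cost over finite nonnegative combinations of the four basic codes whose total traffic is at least $R$ in every entry. This function is monotone, homogeneous and subadditive. Since single symbols are allowed,
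\begin{equation}\label{eq:lip}
\Lb(R)\le\Lb(\tilde R)+\|R-\tilde R\|_1.
\end{equation}

\begin{lemm}\label{lem:impl}
Suppose that $\Lb(R)\le n_1$ and that, for every $k$,
\begin{equation}\label{eq:weak}
n_k\ge\min\Big\{n_1,\ \max\Big(\sum_{i\ge k}\sum_jR_{ij},\ \sum_{i\ge k}\sum_jR_{ji}\Big)\Big\}.
\end{equation}
Then $R\in\mathcal C$. In particular, $\Lambda\le\Lb$ for equal gains.
\end{lemm}
\begin{proof}
Reduce all rates by an arbitrarily small fraction and take a long block of $\ell$ channel uses. Use the basic codes over a large field of characteristic two, setting unused message bits to zero. This gives a binary linear code $\sum_i\Theta_iw_i\in\mathbb F_2^{\ell n_1}$, where $w_i$ lists the message bits of node $i$.

The images of the matrices $\Theta_i$, $i\ge k$, span a space of dimension at most $\ell n_k$ by \eqref{eq:weak}. These spaces are nested. In a basis adapted to them, each node can send $\Theta_iw_i$ on its own levels, and the relay receives the sum.

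Decoding one message bit uses one linear functional of this sum. The functionals needed by the nodes $i\ge k$ again span nested spaces of dimension at most $\ell n_k$. In the next block the relay broadcasts the sum in a basis adapted to these spaces. The delay of one block is negligible over many blocks.
\end{proof}

Now let $R$ be random traffic, and let $A_{ij}=(R_{ij}-R_{ji})^+$ be its \emph{net traffic}. Put $\bar a=\Ex A_{12}>0$, and fix $\tau>0$ with $p=\Pr(A_{12}\ge\tau)>0$. Let $G_{ij}=1$ if $A_{ij}\ge\tau$ and $G_{ij}=0$ otherwise. We also view $G$ as a digraph, which has no opposite arcs. Put $t_{ij}=\sum_lG_{jl}G_{li}$.

Call $R$ \emph{regular} if, for all $i\ne j$,
\begin{equation}\label{eq:reg}
\Big|\sum_lA_{jl}A_{li}-K\bar a^2\Big|\le K^{2/3},\qquad
|t_{ij}-Kp^2|\le K^{2/3},\qquad
\|G-p\one\one^{\mathsf T}\|_{\rm op}\le C_0\sqrt K .
\end{equation}
For a suitable constant $C_0$, this holds with high probability. The first two estimates follow from Hoeffding's inequality and a union bound. For the third, a $K\times K$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt K)$ with high probability \cite[Theorem 4.4.5]{Ver}. Apply this to the upper and lower triangular parts of $G-\Ex G$.

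\begin{lemm}\label{lem:bal}
There is $\varepsilon_0>0$ such that the following holds for large $K$ and regular $R$. Every balanced $R'$ with $\|R'-R\|_\infty\le\varepsilon_0$ is carried by pairwise exchanges and triangle codes at cost $L_0(R')$.
\end{lemm}

\begin{lemm}\label{lem:unbal}
There are $\varepsilon>0$ and constants $C_\eta$ such that the following holds for large $K$ and regular $R$. For every $R'$ satisfying \eqref{eq:near} and every $\eta>0$,
\[
\Lb(R')\le L(R')+\eta D(R')+C_\eta\sqrt{KD(R')}.
\]
\end{lemm}

Both lemmas are proved in the Appendix. Lemmas~\ref{lem:impl} and~\ref{lem:unbal} give the right inequality in \eqref{eq:main}. They also cover unequal gains that satisfy \eqref{eq:weak} for $R'$: such an $R'$ is achievable whenever the right side of \eqref{eq:main} is at most $n_1$.

\section{Upper Bound Based on an Adaptive Genie}
We bound the uncertainty about the messages that remains once the relay's signal is known. Let $W=(W_{ij})_{i\ne j}$ be finite-valued random variables indexed by $K$ nodes. Let $X_i$ be the collection of all messages sent or received by node $i$. Let $V_0$ be any random variable such that
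\begin{equation}\label{eq:fano}
H\big(X_i\mid (W_{ij})_{j\neq i},V_0\big)\le\delta\qquad\text{for every }i.
\end{equation}
In each pair $\{W_{ij},W_{ji}\}$, call one message \emph{light} and the other \emph{heavy}. Partition the nodes into two sets $\cA$ and $\cB$. Both choices are arbitrary.

For side information $V$, define
\begin{align*}
h&=H(W|V),& F&=\sum_{W_{ij}\text{ light}}H(W_{ij}|V),\\
P&=\sum_{i\in\cA,\,j\in\cB}H(W_{ij}|V),&
Q&=\sum_{i\in\cB,\,j\in\cA}H(W_{ij}|V),\\
N_\cA&=\sum_{i\in\cA}H(X_i|V),&
J_\cA&=\sum_{i,j\in\cA,\ i\ne j}H(W_{ij}|V).
\end{align*}
Define $N_\cB$ and $J_\cB$ likewise, and put $E=P+Q$. We write $h(V)$, $P(V)$ and so on when $V$ must be shown. The main inequality is the following.

\begin{lemm}\label{lem:key}
At $V=V_0$,
\[
h\le(1-\theta)^2P+\theta^2Q+\tfrac13(J_\cA+J_\cB+F)+2K\delta.
\]
\end{lemm}

A \emph{refinement} of $V$ is a pair $(V,Z)$, where $Z$ is finite-valued and may be defined on an enlarged probability space. All the quantities above are nonincreasing under refinement. By \eqref{eq:fano}, every refinement $V$ of $V_0$ satisfies
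\begin{equation}\label{eq:local}
H(X_i|V)\le\sum_{j\ne i}H(W_{ij}|V)+\delta .
\end{equation}

\subsection{Revealing Whole Nodes}
We begin with a genie that reveals one node at a time, in an order determined by the conditional entropies.

\begin{lemm}\label{lem:peel}
At every refinement of $V_0$, we have $3h\le N_\cA+N_\cB+F+2K\delta$.
\end{lemm}
\begin{proof}
We adjoin the $X_u$ to $V$ one at a time. At each step put
\[
\mathrm{in}(u)=\sum_jH(W_{ju}|V),\qquad \mathrm{out}(u)=\sum_jH(W_{uj}|V).
\]
Both vanish at revealed nodes, and their sums over all nodes agree. So some unrevealed $u$ has $\mathrm{in}(u)\ge\mathrm{out}(u)$. Reveal $X_u$. This lowers both $h$ and $H(X_u|V)$ by $x=H(X_u|V)$.

For $j\ne u$, the term $H(X_j|V)$ falls by $I(X_u;X_j|V)$. This is at least the conditional entropy of the heavy message between $u$ and $j$. The conditional entropies of the light messages at $u$ disappear from $F$. Hence $N_\cA+N_\cB+F$ falls by at least $x+\mathrm{in}(u)+\mathrm{out}(u)$, which is at least $3x-2\delta$ by \eqref{eq:local}. Sum over the $K$ steps.
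\end{proof}

\subsection{Stable Side Information}
To detect imbalance, the genie must treat $\cA$ and $\cB$ differently. For weights $\pi=(\alpha,\beta,\gamma)$ with $0\le\alpha,\beta\le1/3$ and $\gamma\ge0$, define the potential
\[
\Phi_\pi=\alpha N_\cA+\beta N_\cB+\gamma J_\cA+\tfrac13F.
\]
Fix $\xi>0$. Call $V$ \emph{stable for $\pi$} if no refinement of $V$ increases $h-\Phi_\pi$ by more than $\xi$.

The next lemma shows that stability constrains all later refinements. Its proof uses the conditionally independent copy of Zhang and Yeung \cite{ZY}.

\begin{lemm}\label{lem:stable}
Let $V$ be stable for $\pi$, and let $V'$ be any refinement of $V$. Write $d$ for the decrease of a quantity from $V$ to $V'$. Then
\begin{equation}\label{eq:stable}
(1-\alpha)\,dN_\cA\ge\beta\,dE+2(\alpha+\gamma)\,dJ_\cA-K\xi.
\end{equation}
\end{lemm}
\begin{proof}
Write $V'=(V,Z')$, $d_i=I(Z';X_i|V)$ and $d_{ij}=I(Z';W_{ij}|V)$. Fix $i\in\cA$. Given $(W,V)$, draw $Z$ from the conditional law of $Z'$ given $(X_i,V)$. Then $(Z,X_i,V)$ and $(Z',X_i,V)$ have the same law, and $I(Z;W|V)=I(Z;X_i|V)=d_i$.

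Refining $V$ by $Z$ lowers both $h$ and $H(X_i|V)$ by $d_i$. It lowers the entropies of $W_{ij}$ and $W_{ji}$ by $d_{ij}$ and $d_{ji}$. For $j\ne i$, the term $H(X_j|V)$ falls by at least as much as the entropy of the heavy message between $i$ and $j$. The light message is counted in $F$, whose weight $1/3$ is at least $\alpha$ and at least $\beta$. No term of $\Phi_\pi$ increases. Stability therefore gives
\[
d_i\ge\alpha d_i+\beta\sum_{j\in\cB}(d_{ij}+d_{ji})
+(\alpha+\gamma)\sum_{j\in\cA\setminus\{i\}}(d_{ij}+d_{ji})-\xi.
\]
Sum over $i\in\cA$. Each message inside $\cA$ is counted twice.
\end{proof}

\subsection{Moving the Weights: Proof of Lemma~\ref{lem:key}}
The genie changes the weights slowly and restores stability after each change. The idea of a nested family of maximizers comes from the principal partition of a polymatroid \cite{Fuj}. Here we maximize over auxiliary random variables rather than subsets. The weights follow a path with three legs:
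\begin{enumerate}
\item $\alpha=1/3$ and $\gamma=0$, while $\beta$ rises from $\theta^2$ to $2\theta^2$;
\item $\alpha=1/3$ and $\beta=2\theta^2$, while $\gamma$ rises from $0$ to $1$;
\item $\gamma=1$ and $\alpha=(\beta/\theta-1)^2$, while $\beta$ rises from $2\theta^2$ to $1/3$.
\end{enumerate}
On the third leg, $\beta/\theta-1$ runs from $-1/\sqrt3$ to $1/\sqrt3$. So the path is continuous, keeps $\alpha,\beta\in[0,1/3]$, and ends at $(1/3,1/3,1)$.

Fix $\rho>0$. Choose points $\pi_t=(\alpha_t,\beta_t,\gamma_t)$, $1\le t\le m$, in order along the path. Include its ends and corners, and let consecutive points differ by at most $\rho$ in each coordinate. Put $\pi_{m+1}=\pi_m$.

For $1\le t\le m$, choose a refinement $V_t$ of $V_{t-1}$ at which $h-\Phi_{\pi_t}$ is within $\xi$ of its supremum over all such refinements. This supremum is finite, since $h\le H(W)$. Then $V_t$ is stable for $\pi_t$. Finally put $V_{m+1}=(V_m,W)$, at which all our quantities vanish. Write $d_t$ for the decrease of a quantity from $V_t$ to $V_{t+1}$.

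The choice of $V_{t+1}$ gives $d_th\le d_t\Phi_{\pi_{t+1}}+\xi$ for $0\le t<m$. Lemma~\ref{lem:peel} gives $d_mh\le d_m\Phi_{\pi_{m+1}}+2K\delta/3$. Summing,
\begin{equation}\label{eq:sum}
h(V_0)\le\sum_{t=0}^m\big(\alpha_{t+1}d_tN_\cA+\beta_{t+1}d_tN_\cB+\gamma_{t+1}d_tJ_\cA\big)
+\tfrac13F(V_0)+\tfrac23K\delta+m\xi .
\end{equation}

\emph{Step 1: the terms in $N_\cB$.} Put $M=N_\cA-J_\cA$ and $U=E-M$. By \eqref{eq:local}, at every $V_t$,
\begin{equation}\label{eq:MU}
M\le P+|\cA|\delta,\qquad
N_\cB\le Q+J_\cB+|\cB|\delta\le U+J_\cB+K\delta.
\end{equation}
The sequence $\beta_t$ is nondecreasing from $\theta^2$ to $1/3$. Sum by parts, apply \eqref{eq:MU} and $J_\cB(V_t)\le J_\cB(V_0)$, and sum by parts again:
\begin{align}
\sum_{t=0}^m\beta_{t+1}d_tN_\cB
&=\theta^2N_\cB(V_0)+\sum_{t=1}^m(\beta_{t+1}-\beta_t)N_\cB(V_t)\notag\\
&\le\theta^2Q(V_0)+\tfrac13J_\cB(V_0)+\sum_{t=1}^m(\beta_{t+1}-\theta^2)\,d_tU+\tfrac13K\delta.\label{eq:abel}
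\end{align}

\emph{Step 2: a bound for each refinement.} We claim that for $1\le t\le m$,
\begin{equation}\label{eq:step}
\alpha_td_tN_\cA+\gamma_td_tJ_\cA+(\beta_t-\theta^2)\,d_tU
\le(1-\theta)^2d_tM+\tfrac13d_tJ_\cA+O(K^2\xi).
\end{equation}
Drop the index $t$, and put $\kappa=1-2\theta+\beta-\alpha$ and $\lambda=\kappa/(1-\alpha)$. Apart from the error term, the right side of \eqref{eq:step} minus the left side is
\[
\kappa\,dN_\cA-(\beta-\theta^2)\,dE-\big(\gamma+\beta+\tfrac23-2\theta\big)\,dJ_\cA .
\]
The values computed below show that $0\le\lambda\le1$. By \eqref{eq:stable}, the last expression is therefore at least $c_E\,dE+c_J\,dJ_\cA-K\xi$, where
\[
c_E=\theta^2-(1-\lambda)\beta,\qquad
c_J=2\lambda(\alpha+\gamma)-\gamma-\beta-\tfrac23+2\theta .
\]
Recall that $dE\ge0$. We check the three legs using \eqref{eq:theta}.

On the first leg, $\lambda=1-3\theta+3\beta/2$, so $c_J=0$. Also $(1-\lambda)\beta=3\beta(\theta-\beta/2)$ is increasing there, and at $\beta=2\theta^2$ it equals $6\theta^3(1-\theta)=\theta^2$. Hence $c_E\ge0$.

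On the second leg, $\kappa=1/3$ and $\lambda=1/2$, so $c_E=c_J=0$.

On the third leg, write $\beta=\theta(1+s)$ and $\alpha=s^2$. Then $\kappa=(1-s)(1+s-\theta)$ and $\lambda=1-\theta^2/\beta$, so $c_E=0$. The coefficient $c_J$ is bounded, so it suffices to show that $J_\cA=O(K^2\xi)$ on this leg. Let $V$ be the stable side information at the corner $(1/3,2\theta^2,1)$, and let $i,j\in\cA$ be distinct. Revealing $W_{ij}$ lowers $h$ by $x=H(W_{ij}|V)$ and lowers the potential by at least $2x/3+x$. Stability gives $x\le3\xi/2$, and this bound persists under refinement. This proves \eqref{eq:step}.

\emph{Step 3: summation.} Insert \eqref{eq:abel} into \eqref{eq:sum}, and replace $\pi_{t+1}$ by $\pi_t$ in the terms with $t\ge1$. The quantities $N_\cA$, $J_\cA$ and $E$ are nonincreasing, and $U=E-N_\cA+J_\cA$. So the replacement changes the total by $O(\rho K^2H(W))$. By \eqref{eq:step}, the terms with $t\ge1$ now sum to at most
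\[
(1-\theta)^2M(V_1)+\tfrac13J_\cA(V_1)+O(mK^2\xi).
\]
What remains of the term $t=0$ is $\frac13(N_\cA(V_0)-N_\cA(V_1))$. Since $(1-\theta)^2=1/3+c$, these two contributions add up, apart from the error term, to
\[
\tfrac13N_\cA(V_0)+cM(V_1)\le(1-\theta)^2P(V_0)+\tfrac13J_\cA(V_0)+K\delta .
\]
Here we used \eqref{eq:MU} at $V_0$ and at $V_1$, and $P(V_1)\le P(V_0)$. Letting $\xi\to0$ and then $\rho\to0$ proves Lemma~\ref{lem:key}.\hfill$\square$

\subsection{The Downlink Upper Bound}
Consider codes of block length $\ell\to\infty$ with rates $R$ and vanishing error probability. Fix $S$, put $n_S=\max_{i\in S}n_i$, and let $W_S$ be the messages with both ends in $S$.

We apply Lemma~\ref{lem:key} to $W_S$. In each pair, let the light message be one of smaller rate. Let $\cB=\{i\in S:b_i(R_S)>0\}$ and $\cA=S\setminus\cB$, so that $R(\cB,\cA)-R(\cA,\cB)=D(R_S)$. Bound the conditional entropy of each message by its length and use \eqref{eq:theta}. Whenever \eqref{eq:fano} holds for $W_S$ with $\delta=o(\ell)$, we obtain
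\begin{equation}\label{eq:resid}
H(W_S|V_0)\le\ell\big(\|R_S\|_1-L(R_S)\big)+o(\ell).
\end{equation}

Let $Y$ consist of the first $n_S$ coordinates of all the relay's transmissions. Let $W_{\to T}$ denote all messages addressed to nodes of $T$, and take $V_0=(Y,W_{\to S^c})$. A node of $S$ can run its decoder from $V_0$ and the messages that it sends inside $S$. Fano's inequality therefore gives \eqref{eq:fano}, and also $H(W_{\to S}|W_S,V_0)=o(\ell)$. Hence
\[
\ell n_S\ge I(W_{\to S};Y|W_{\to S^c})
\ge\ell\big(\|R_S\|_1+R(S^c,S)\big)-H(W_S|V_0)-o(\ell).
\]
With \eqref{eq:resid}, this gives $L(R_S)+R(S^c,S)\le n_S$.

\subsection{The Uplink Upper Bound}
Now let $Y$ be everything that the relay receives. It determines everything that the nodes receive. Let $W_{T\to}$ denote all messages sent by nodes of $T$, and let $V_0$ consist of $Y$ and all messages outside $W_S$. Again \eqref{eq:fano} holds by Fano's inequality.

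Given $W_{S^c\to}$ and the past of $Y$, the current inputs of the nodes in $S^c$ are fixed. The nodes in $S$ affect only $n_S$ coordinates. Moreover, the messages from $S$ to $S^c$ can be decoded from $(Y,W_{S^c\to})$. Hence
\[
\ell n_S\ge I(W_{S\to};Y|W_{S^c\to})
\ge\ell\big(\|R_S\|_1+R(S,S^c)\big)-H(W_S|V_0)-o(\ell).
\]
With \eqref{eq:resid}, this gives $L(R_S)+R(S,S^c)\le n_S$. Both bounds pass to the closure of the achievable rates. This proves Theorem~\ref{thm:conv}, and with it the left inequality of Theorem~\ref{thm:main}.

\section{Numerical Examples}
In both examples the gains are equal.

\subsubsection*{Example 1}
Take the traffic of the product scheme with $k=19$ and $r=4$ on $38$ distinct nodes. There are $361$ unit messages and $D=209$. The SOS needs $361$ levels, and by Lemma~\ref{lem:detour} every detour scheme needs more than $310$. The product scheme uses $361-4\cdot15=301$ levels. Theorem~\ref{thm:conv} shows that every code needs at least $722/3+209c>300.999$.

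\subsubsection*{Example 2}
Let each $R_{ij}$ be $0$ or $1$, independently and with equal probability. Then $\mu=\nu=\sigma=1/2$, and with high probability
\[
\Lambda(R)=\tfrac7{24}K^2+(0.0814\ldots+o(1))K^{3/2}.
\]
The leading coefficient is $1/4$ for the one-sided genie and $3/8$ for the SOS. So the network asymptotically carries only $6/7$ of the traffic that the genie bound permits. With detours, the second coefficient is at least $0.0940\ldots$.

\section{Conclusions}
For equal gains and bounded i.i.d.\ traffic, we determined the number of levels that a $K$-node relay network needs up to an error of $o(K^{3/2})$. For nearby balanced traffic we determined it exactly. Pairwise exchanges carry the symmetric part of the traffic, product codes absorb the imbalance, and three-node detours carry the rest. The matching converse holds for every $K$, all gains and all traffic.

These results do not describe the whole capacity region. We do not determine the capacity for arbitrary structured traffic, or for random traffic when weak nodes violate \eqref{eq:weak}.

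\section*{Appendix}
Implied constants depend only on the distribution of the rates, except that $O_k(\cdot)$ may also depend on $k$. A real function on arcs is called balanced if its outgoing and incoming sums agree at every node.

\subsection*{Proof of Lemma~\ref{lem:bal}}
Let $A'$ be the net traffic of $R'$. It is balanced, and $\|A'-A\|_\infty\le2\varepsilon_0$. It suffices to write $A'$ as a nonnegative combination of directed triangles. The total cost is then
\[
\sum_{i<j}\min(R'_{ij},R'_{ji})+\tfrac23\|A'\|_1=L_0(R').
\]

\emph{An approximate decomposition.} Give the triangle $i\to j\to l\to i$ the weight
\[
(1-\zeta)\,A'_{ij}A'_{jl}A'_{li}/(K\bar a^2).
\]
By \eqref{eq:reg}, $\sum_lA'_{jl}A'_{li}=K\bar a^2(1+O(\varepsilon_0))$ for large $K$. So we can choose $\zeta=O(\varepsilon_0)$ such that the uncovered traffic on every arc is nonnegative and $O(\varepsilon_0)$. For small $\varepsilon_0$, every triangle of $G$ has weight at least $c_1/K$, where $c_1>0$ does not depend on $\varepsilon_0$.

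For each arc $(i,j)$ outside $G$, divide its uncovered traffic equally among the $t_{ij}$ triangles $i\to j\to l\to i$ whose other two arcs lie in $G$. An arc of $G$ lies in at most $K$ of these added triangles, each of weight $O(\varepsilon_0/K)$. The remainder $\Delta$ is now a signed balanced function on the arcs of $G$, with $\|\Delta\|_\infty=O(\varepsilon_0)$.

We shall write $\Delta$ as a combination of triangles of $G$ with coefficients $O(\varepsilon_0/K)$. For small $\varepsilon_0$, adding these coefficients leaves all weights nonnegative, which proves the lemma.

\emph{An exact correction.} We use a local spectral argument in the style of Garland \cite{Gar}. Let $\mathcal Z$ be the space of balanced functions on the arcs of $G$, extended by zero to other pairs. For a directed triangle $T$ of $G$, let $x(T)$ be the sum of $x$ over its arcs, and let $\one_T$ be the indicator of those arcs. Define $\mathcal M:\mathcal Z\to\mathcal Z$ by $\mathcal Mx=\sum_Tx(T)\one_T$.

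For $x\in\mathcal Z$ and a node $v$, put
\[
s_v^2=\sum_{e\ni v}x_e^2,\qquad \chi_v=\sum_{j,l}x_{vj}G_{jl}x_{lv}.
\]
By balance, $p(\sum_jx_{vj})(\sum_lx_{lv})\ge0$. So \eqref{eq:reg} gives $2\chi_v\ge-C_0\sqrt K\,s_v^2$. With $t_*=Kp^2/2$ and $K$ large, it follows that
\begin{align}
\langle x,\mathcal Mx\rangle&=\sum_et_ex_e^2+2\sum_v\chi_v\ge t_*\|x\|_2^2,\label{eq:glob}\\
q_v:=\sum_{v\to j\to l\to v}(x_{vj}+x_{lv})^2&=\sum_{e\ni v}t_ex_e^2+2\chi_v\ge t_*s_v^2.\label{eq:loc}
\end{align}
By \eqref{eq:glob}, there is $x\in\mathcal Z$ with $\mathcal Mx=\Delta$, and $\|x\|_2\le\|\Delta\|_2/t_*=O(\varepsilon_0)$. For this $x$,
\[
\sum_{e\ni v}x_e\Delta_e
=q_v+\sum_{v\to j\to l\to v}x_{jl}(x_{vj}+x_{lv})
\ge\tfrac12q_v-\tfrac12\|x\|_2^2 .
\]
The left side is $O(\varepsilon_0\sqrt K\,s_v)$. By \eqref{eq:loc}, $t_*s_v^2=O(\varepsilon_0\sqrt K\,s_v+\varepsilon_0^2)$, so $s_v=O(\varepsilon_0/\sqrt K)$. Finally, the equation $\mathcal Mx=\Delta$ at the arc $(i,j)$ and the Cauchy--Schwarz inequality give
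\[
t_{ij}|x_{ij}|\le|\Delta_{ij}|+\sqrt K\,(s_i+s_j)=O(\varepsilon_0).
\]
Thus $\Delta=\sum_Tx(T)\one_T$ with $x(T)=O(\varepsilon_0/K)$, as required.\hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:unbal}}
Write $b=b(R')$ and $D=D(R')$. If $D=0$, apply Lemma~\ref{lem:bal}. Otherwise define probability vectors $f_i=(b_i)^+/D$ and $g_i=(-b_i)^+/D$, which have disjoint supports. Put
\[
\omega=\|G-p\one\one^{\mathsf T}\|_{\rm op}\,\|f\|_2\|g\|_2 .
\]
By \eqref{eq:near}, both $\|f\|_2^2$ and $\|g\|_2^2$ are at most $\|b\|_\infty/D\le\sqrt{\varepsilon/D}$. Hence
\begin{equation}\label{eq:omega}
D\omega=O(\sqrt{KD}).
\end{equation}
Also $\|b\|_\infty^2\le\varepsilon D\le\varepsilon K\|b\|_\infty$, so $\|b\|_\infty\le\varepsilon K$.

Choose $\vartheta=r/k\in(0,1/4)$ with $2(\vartheta-\theta)^2\le\eta$, and put $D_*=D/(1-2\vartheta)$. For $b_u>0$ and $b_v<0$, define
\[
\Gamma_{uv}=(1-\vartheta)D_*f_ug_vG_{uv}/p,\qquad
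\Gamma_{vu}=\vartheta D_*f_ug_vG_{vu}/p .
\]
All other entries of $\Gamma$ are zero. We carry $\Gamma$ mainly by product codes, and $R'-\Gamma$ by Lemma~\ref{lem:bal}.

By \eqref{eq:near}, $\|\Gamma\|_\infty\le2\varepsilon/p$. The Cauchy--Schwarz inequality gives $\sum_uf_u|(Gg)_u-p|\le\omega$. The same bound holds with $G$ transposed, with $f$ and $g$ interchanged, or both. Therefore
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_1=D_*+O(D\omega),\qquad\|b-b(\Gamma)\|_1=O(D\omega).
\end{equation}

\emph{Carrying $\Gamma$.} Draw $u_1,\dots,u_k$ from $f$ and $v_1,\dots,v_k$ from $g$, all independently. To cell $(i,j)$ of the product scheme attach the factor $G_{u_iv_j}/p$ or $G_{v_ju_i}/p$, according to the direction of its symbol. Let $\Pi$ be the product of the $k^2$ factors. On each tuple of nodes, use the product scheme with weight $D_*\Pi/k^2$ times the probability of the tuple. Let $\hat\Gamma$ be the resulting traffic.

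Fix a cell $(i,j)$ with factor $\Pi_{ij}$, and a function $\varphi$ of two nodes with $|\varphi|\le1$. We claim that
\begin{equation}\label{eq:count}
\big|\Ex[\varphi(u_i,v_j)(\Pi-\Pi_{ij})]\big|\le k^2p^{-k^2}\omega .
\end{equation}
As in the usual counting lemma, replace the other factors by $1$, one at a time. When replacing the factor of cell $(i',j')$, condition on all sampled nodes except $u_{i'}$ and $v_{j'}$. Every other factor, including $\varphi$, depends on at most one of these two. Their product is thus a function of $u_{i'}$ times a function of $v_{j'}$, and the product of the two sup norms is at most $p^{-(k^2-1)}$. So the expectation changes by at most $p^{-k^2}\omega$, which proves \eqref{eq:count}.

If $\Pi$ is replaced by $\Pi_{ij}$ in the contribution of each cell $(i,j)$, then $\hat\Gamma$ becomes exactly $\Gamma$. Taking the supremum over $\varphi$ in \eqref{eq:count} and summing over cells gives $\|\hat\Gamma-\Gamma\|_1=O_k(D\omega)$. By \eqref{eq:lip},
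\begin{equation}\label{eq:costG}
\Lb(\Gamma)\le\big(1-\vartheta(1-\vartheta)\big)\|\Gamma\|_1+O_k(D\omega).
\end{equation}

\emph{Carrying the rest.} The matrix $\Gamma$ is supported on $G$, where the net traffic of $R'$ is at least $\tau-2\varepsilon$. For small $\varepsilon$ this exceeds $2\varepsilon/p$. So $R''=R'-\Gamma$ is nonnegative, and $L_0(R'')=L_0(R')-\frac23\|\Gamma\|_1$.

Put $e=b(R'')$ and add the dummy traffic
\begin{equation}\label{eq:dummy}
\Xi_{ij}=(e_j-e_i)^+/K .
\end{equation}
Since $\sum_ie_i=0$, the matrix $R''+\Xi$ is balanced. By \eqref{eq:Gamma}, $\|\Xi\|_1\le\|e\|_1=O(D\omega)$. Also $\|e\|_\infty=O(\varepsilon K)$, so $\|R''+\Xi-R\|_\infty=O(\varepsilon)$, with a constant independent of $k$. For small $\varepsilon$, Lemma~\ref{lem:bal} gives
\[
\Lb(R'')\le L_0(R''+\Xi)\le L_0(R')-\tfrac23\|\Gamma\|_1+O(D\omega).
\]
Add \eqref{eq:costG}, and use \eqref{eq:square} and \eqref{eq:Gamma}:
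\[
\Lb(R')\le L_0(R')+cD+\frac{(\vartheta-\theta)^2}{1-2\vartheta}D+O_k(D\omega).
\]
The lemma follows from \eqref{eq:omega} and the choice of $\vartheta$.\hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:random}}
Each $b_i(R)$ is a sum of $K-1$ independent, bounded, centered variables of variance $2\sigma^2$. By Hoeffding's inequality, $\|b\|_\infty\le K^{0.6}$ with high probability. The central limit theorem and the bounded second moment of $b_i/\sqrt K$ give $\Ex|b_i|=(2\sigma/\sqrt\pi+o(1))\sqrt K$.

Changing one rate changes $D$ and $L_0$ by $O(1)$. So McDiarmid's inequality gives, with high probability,
\[
D(R)=\Big(\frac\sigma{\sqrt\pi}+o(1)\Big)K^{3/2},\qquad
L_0(R)=\Big(\frac\mu2+\frac\nu{12}\Big)K^2+O(K\log K).
\]
Thus $R'=R$ satisfies \eqref{eq:near}, and $\sqrt{KD}=O(K^{5/4})$. Since $\eta$ is arbitrary, \eqref{eq:main} gives \eqref{eq:asym}.

For a fixed permutation, $\sum_{i<j}R_{\pi(i)\pi(j)}$ is a sum of $\binom K2$ independent bounded variables of mean $\mu$. By Hoeffding's inequality and a union bound over the $K!$ permutations, all these sums are $\mu K^2/2+O(K^{3/2}\sqrt{\log K})$ with high probability. This proves item 1.

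The lower bound in item 2 is Lemma~\ref{lem:detour}. For the leading term, balance $R$ by \eqref{eq:dummy} with $e=b(R)$. Each entry changes by $O(K^{-0.4})$, and the total added traffic is at most $2D$. Lemma~\ref{lem:bal} then gives cost $L_0(R)+O(D)$.\hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:gauss}}
It suffices to prove $L\le\Lambda\le\Lb$ for the DoF region. Let $\mathsf P$ be the power constraint. In this proof, $O(1)$ denotes terms that are bounded as $\mathsf P\to\infty$ for the fixed channel.

For the converse, let $V_0$ consist of the relay's received block and the noise sequences at all users. It determines everything that the users receive, so \eqref{eq:fano} holds with $\delta=o(\ell)$. Given the messages, the users' noise and the relay's past receptions, the only randomness in the relay's next reception is its own noise. The Gaussian maximum-entropy bound therefore gives $I(W;V_0)\le\ell(N\log\mathsf P+O(1))$. Apply \eqref{eq:resid} with $S$ the set of all users. This gives $L(R)\le N\log\mathsf P+O(1)$, and hence $L\le\Lambda$.

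For achievability, each user precodes with a right inverse of its uplink matrix, as in \cite{CS15}, using a common scale factor. This gives $N$ parallel complex adder channels. On each of them, compute-and-forward \cite{NG} lets the relay decode the sum of the users' vectors over a large prime field at rate $\log\mathsf P-O(1)$. Our basic codes exist over every sufficiently large field, so the relay can decode $\sum_i\Theta_iw_i$ as in Lemma~\ref{lem:impl}. Every downlink matrix has rank $N$, so the relay can multicast this sum at rate $N\log\mathsf P-O(1)$. Hence $\Lambda\le\Lb$.\hfill$\square$

\end{document}
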